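# OPTIMALITY OF $p=1/2$ IN $L_p$ MINIMIZATION AT HIGH SAMPLING RATES FOR SIGNALS WITH SYMMETRIC UNIMODAL AMPLITUDES

Claude

*Autonomous unpublished manuscript*

**Abstract:** On numerical evidence, $L_{1/2}$ minimization is often taken as the representative of $L_p$ minimization. We prove that $1/2$ is the best fixed exponent in $(0,1]$ in the following setting. The $m\times n$ sensing matrix is Gaussian, $n-m\to\infty$, and $\gamma=1-m/n$ is small. The nonzero entries of the signal are independent, with a common even unimodal density that is Lipschitz near zero. We determine the fraction of zero entries needed for exact recovery, with its exact leading constant as $\gamma\to0$. It has order $\gamma^{(2-p)/(3-2p)}$ for $p<1/2$, order $(\gamma\log(1/\gamma))^{3/4}$ for $p=1/2$, and order $\gamma^{1-p/2}$ for $p>1/2$. Thus both larger and smaller exponents lose a power of $\gamma$. For amplitudes of finite variance, we also give a smoothed gradient method that converges linearly to the signal throughout the recovery region of $L_{1/2}$ minimization.

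**Key words:** *compressive sensing, $L_{1/2}$ minimization, phase transition, gradient based method*

**Mathematics Subject Classification:** *94A12, 90C26, 60G15*

## 1 Introduction

Compressive sensing asks for a signal $x^*\in R^n$ from the measurements $b=Ax^*$, where $A\in R^{m\times n}$ and $m<n$. Since it is hard to find the sparsest solution of $Ax=b$, one usually turns to the $L_p$ minimization problem

$$\min_{x\in R^n}\{\|x\|_p^p: Ax=b\},\qquad 0<p\le1, \tag{1.1}$$

or to the $L_2$-$L_p$ problem

$$\min_{x\in R^n}\ \tfrac12\|Ax-b\|_2^2+\rho\|x\|_p^p,\qquad\rho>0. \tag{1.2}$$

We say that (1.1) *recovers* $x^*$ if $x^*$ is its unique solution. For $p=1$ and Gaussian $A$, the recovery threshold is known [9]. For $p<1$, the problem is strongly NP-hard in the worst case [11].

Many algorithms are designed for the single value $p=1/2$, among them the gradient based method of Wu, Sun and Li [20]. Their reason for this choice is the numerical work of Xu and his coauthors [21, 22], in which performance improves as $p$ decreases to $1/2$ and then stops improving.

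The existing recovery theory does not single out $1/2$. Uniform recovery of all sparse vectors can only improve as $p$ decreases [13], and the sufficient conditions of Chartrand and Staneva [4] have the same trend. Wang, Xu and Tang [19] treated the limit $m/n\to1$ with worst-case amplitudes. Their strong threshold is strictly monotone in $p$, and their weak threshold is the same for all $p<1$. For random amplitudes, the replica analysis of Zheng, Maleki, Weng, Wang and Long [23] predicts one common noiseless phase transition for all $p<1$.

In this paper, we show that $1/2$ is a true critical exponent when $m/n$ is close to one. Let $A$ be Gaussian, and let the nonzero entries of $x^*$ be independent with a common even unimodal density that is Lipschitz near zero. Put

$$d=n-m,\qquad \gamma=d/n,\qquad s=n-\|x^*\|_0 .$$

For fixed $p$, large $d$ and small $\gamma$, problem (1.1) recovers $x^*$ when $s\ge(1+\varepsilon)s_p$ and fails when $s\le(1-\varepsilon)s_p$ (Theorem 3.3). The threshold $s_p$ is explicit. For $p<1$ and amplitudes of finite variance, we also analyze a gradient method (Theorem 4.4). The orders of the two bounds are as follows.

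| Exponent | Threshold $s_p/n$ of (1.1) | $s/n$ sufficient for the gradient method |
|---|---|---|
| $p<1/2$ | $\gamma^{(2-p)/(3-2p)}$ | $\gamma^{3/4}$ |
| $p=1/2$ | $\gamma^{3/4}\log^{3/4}(1/\gamma)$ | $\gamma^{3/4}\log^{1/2}(1/\gamma)$ |
| $p>1/2$ | $\gamma^{1-p/2}$ | $\gamma^{1-p/2}$ |

The power of $\gamma$ in the middle column rises from $2/3$ to $3/4$ on $(0,1/2]$ and falls from $3/4$ to $1/2$ on $[1/2,1]$. Hence $p=1/2$ needs the fewest zeros, and the predicted common transition does not hold for global minimizers. The last column has the shape reported in [22]: improvement down to $1/2$, followed by a plateau.

The cause is that the derivative of $|t|^p$ is square integrable near zero exactly when $p>1/2$. This change of behavior is known for $L_p$ regression in fixed dimension with continuous errors [15], and fractional Brownian limits go back to cusp estimation [17]. Here the dimension grows, and the fluctuations compete with the exact zeros of the signal. We evaluate them by Lindeberg's method for free energies, as in [2], and by the ground state formula for spherical spin glasses [7, 14].

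Section 2 collects estimates for the objective on the null space of $A$. Section 3 establishes the threshold, and Section 4 treats the gradient method. Section 5 compares the exponents and discusses the scope of the results.

## 2 Preliminaries

We fix $p\in(0,1]$ and work under the following assumption.

**Assumption 2.1.** *The null space of $A$ is uniformly distributed among the $d$-dimensional subspaces of $R^n$. The signal $x^*$ is independent of $A$ and vanishes outside a given set $T$ of size $k=n-s$. Its entries $X_i$, $i\in T$, are independent copies of a variable $X$ whose density $f$ is even, nonincreasing on $[0,\infty)$, and Lipschitz near zero.*

This covers Gaussian matrices, with or without the row orthonormalization used in [20]. It covers Gaussian, Laplace, uniform and Cauchy amplitudes.

We write $\|\cdot\|$ for the Euclidean norm, $Z$ for a standard normal variable, and $\mu_r=E|Z|^r$. Positive constants $c,C$ depend only on $p$, $f$ and other fixed parameters. The symbol $o(1)$ denotes a quantity with a deterministic bound that tends to zero as $\gamma\to0$ and $d\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $d\to\infty$, uniformly over $\gamma\le\gamma_0$, for a sufficiently small $\gamma_0>0$.

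We may realize $\ker A$ as the range of an $n\times d$ standard Gaussian matrix $G$ with rows $g_i^T$. Put $w_i(z)=|X_i+g_i^Tz|^p-|X_i|^p$ and

$$\Delta(z)=\|x^*+Gz\|_p^p-\|x^*\|_p^p=\sum_{i\in T}w_i(z)+\sum_{i\notin T}|g_i^Tz|^p. \tag{2.1}$$

Then (1.1) recovers $x^*$ if and only if $\Delta(z)>0$ for all $z\ne0$. We often use the elementary inequality

$$\big||y+t|^p-|y|^p\big|\le\min\{|t|^p,\ |t|\,|y|^{p-1}\}. \tag{2.2}$$

Let $M(\sigma)=Ew_i(z)$ for $\|z\|=\sigma$. Let $\nu$ be the finite measure $-df$ on $(0,\infty)$, and set

$$\kappa=p\int_0^\infty r^{p-1}\,\nu(dr).$$

This number is positive, and it is finite because $f$ is Lipschitz near zero.

**Proposition 2.2.** *The function $M$ is positive and nondecreasing on $(0,\infty)$, and $M(\sigma)/\sigma^2\to\kappa$ as $\sigma\to0$.*

*Proof.* We have $f(x)=\nu((|x|,\infty))$ almost everywhere. Hence, for $t>0$,

$$E(|X\pm t|^p-|X|^p)=\int_0^\infty\!\!\int_0^t\big(|r+y|^p-|r-y|^p\big)\,dy\,\nu(dr).$$

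The integrand is positive, is at most $2yr^{p-1}$ by (2.2), and is asymptotic to $2pyr^{p-1}$ as $y\to0$. So the left side is increasing, is at most $\kappa t^2/p$, and is asymptotic to $\kappa t^2$. Take $t=\sigma|Z|$ and use dominated convergence. $\square$

The value $1/2$ enters through the variance. Let $H=\min\{1,p+1/2\}$ and define

$$v(\sigma)=\begin{cases}\sigma^{2p+1},&p<1/2,\\ \sigma^2\log(e+1/\sigma),&p=1/2,\\ \sigma^2,&p>1/2,\end{cases}\qquad
a_p=\begin{cases}f(0)\,\mu_{2p+1}\int_R(|y+1|^p-|y|^p)^2dy,&p<1/2,\\ f(0)/2,&p=1/2,\\ p^2E|X|^{2p-2},&p>1/2.\end{cases}$$

For all $t,\sigma>0$,

$$v(t\sigma)\le v(\sigma)\min\{t^{2p}+t^2,\ t^{2H}(1+|\log t|)\}. \tag{2.3}$$

**Proposition 2.3.** (i) *For all $t>0$ and $a\in R$, we have $E\min\{t^{2p},t^2|X+a|^{2p-2}\}\le Cv(t)$.*

(ii) *As $\sigma\to0$, uniformly in $d$ and in unit vectors $u,u'$,*

$$E\big(w_i(\sigma u)-w_i(\sigma u')\big)^2/v(\sigma)\to a_p\|u-u'\|^{2H}.$$

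*Proof.* (i) For $t>1$, use $t^{2p}\le v(t)$. For $t\le1$, the expectation is at most

$$t^2+2f(0)\Big(t^{2p+1}+t^2\int_t^1y^{2p-2}dy\Big)\le Cv(t).$$

(ii) For real $a,a'$ and $t=a-a'$, put

$$D_\sigma(a,a')=\frac1{v(\sigma)}\int\big(|y+\sigma t|^p-|y|^p\big)^2f(y-\sigma a')\,dy.$$

We claim that $D_\sigma(a,a')\to a_p|t|^{2H}/\mu_{2H}$.

If $p<1/2$, substitute $y=\sigma y'$ and use dominated convergence.

If $p>1/2$, the integrand divided by $\sigma^2$ tends to $p^2t^2|y|^{2p-2}f(y)$ almost everywhere. For small $\sigma$ it is dominated by the integrable function $t^2|y|^{2p-2}f((|y|-1)_+)$.

If $p=1/2$, fix a small $\eta>0$. The regions $|y|\le\sigma/\eta$ and $|y|\ge\eta$ contribute $O_\eta(\sigma^2)$ to the integral. Between them, the integrand is $(1+O(\eta))\sigma^2t^2f(0)/(4|y|)$. Letting $\sigma\to0$ and then $\eta\to0$ gives the claim.

Now $D_\sigma^{1/2}$ is a pseudometric. By (2.2), (i) and (2.3), it is at most $C(|t|^p+|t|)$. The convergence is therefore uniform for bounded $a,a'$. The same bound allows us to take expectations at $a=g_i^Tu$, $a'=g_i^Tu'$, uniformly in $u,u'$. $\square$

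We also need a standard chaining bound.

**Proposition 2.4.** *Let $W_1,\dots,W_N$ be independent copies of a continuous integrable process $W$ on a subset $\Omega$ of the unit ball of $R^D$. Suppose that*

$$E|W(\omega)-W(\omega')|^j\le j!\,U^2V^{j-2}\|\omega-\omega'\|^{pj},\qquad j=2,3,\dots$$

*Put $S=\sum_i(W_i-EW_i)$. For each $y>0$, with probability at least $1-e^{-y}$,*

$$|S(\omega)-S(\omega')|\le C\big(U\sqrt{N(D+y)}+V(D+y)\big)\|\omega-\omega'\|^{p/2}\quad\text{for all }\omega,\omega'\in\Omega.$$

*Proof.* For $l\ge0$, take a $2^{-l}$-net $\Omega_l$ of $\Omega$ with at most $(3\cdot2^l)^D$ points. Apply Bernstein's inequality to all pairs in $\Omega_l\cup\Omega_{l+1}$ at distance at most $4\cdot2^{-l}$, and take a union bound over the pairs and over $l$. With probability at least $1-e^{-y}$, each such increment of $S$ is at most

$$C(l+1)2^{-lp}\big(U\sqrt{N(D+y)}+V(D+y)\big).$$

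If $2^{-l_0}<\|\omega-\omega'\|\le2^{1-l_0}$, join $\omega$ to $\omega'$ through their nearest points in the nets of level $l\ge l_0$, and sum these bounds. $\square$

We apply this to the centered sum $Y(z)=\sum_{i\in T}w_i(z)-kM(\|z\|)$, which satisfies $Y(0)=0$. Condition on $g_i$, bound $j-2$ factors by (2.2), and bound the other two by Proposition 2.3(i). With (2.3), this gives

$$E|w_i(\sigma\omega)-w_i(\sigma\omega')|^j\le j!\,C^jv(\sigma)\sigma^{p(j-2)}\|\omega-\omega'\|^{pj} \tag{2.4}$$

on the unit ball. Hence, for each $\sigma>0$, with probability at least $1-e^{-y}$,

$$|Y(z)-Y(z')|\le C\Big(\sqrt{n(d+y)v(\sigma)}+(d+y)\sigma^p\Big)\Big(\frac{\|z-z'\|}{\sigma}\Big)^{p/2}\quad\text{for }\|z\|,\|z'\|\le\sigma. \tag{2.5}$$

Similarly, if $I$ is an index set independent of $G$, then w.h.p.

$$\Big|\sum_{i\in I}|g_i^Tz|^p-|I|\mu_p\|z\|^p\Big|\le C\big(\sqrt{|I|d}+d\big)\|z\|^p\quad\text{for all }z. \tag{2.6}$$

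Finally, a union bound shows that w.h.p.

$$\min_{i\in T}|X_i|\ge n^{-2},\qquad\max_i\|g_i\|\le n. \tag{2.7}$$

## 3 The Recovery Threshold and Its Sharpness

The mean $kM$ and the fluctuation $Y$ are comparable at the radius

$$\sigma_*=\begin{cases}\gamma^{1/(3-2p)},&p<1/2,\\ \big(\tfrac12\gamma\log(1/\gamma)\big)^{1/2},&p=1/2,\\ \gamma^{1/2},&p>1/2.\end{cases}$$

Indeed, put $\Lambda=n\sigma_*^2$. For small $\gamma$ we have $\sigma_*\ge\sqrt\gamma$, and

$$\sqrt{nd\,v(\sigma_*)}=(1+o(1))\Lambda,\qquad d\sigma_*^p\le\gamma^{p/2}\Lambda. \tag{3.1}$$

With the convention $0^0=1$, define

$$e_H=\Big(\frac{(2-2H)^{H-1}(2-H)^{2-H}}{H}\Big)^{1/2},\qquad\beta=e_H\sqrt{a_p},$$

$$\theta_p=\frac1{\mu_p}\sup_{t>0}\big(\beta t^{H-p}-\kappa t^{2-p}\big),\qquad s_p=\theta_p\,n\,\sigma_*^{2-p}. \tag{3.2}$$

Then $0<\theta_p<\infty$, $s_p=o(n)$ and $d+\log n=o(s_p)$. Two lemmas are needed to show that $s_p$ is the threshold.

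The first uses the ground state formula for spherical spin glasses [7, 14]. Let $\xi$ be a nonconstant polynomial with nonnegative coefficients. Let $B_\xi$ be the centered Gaussian field on the unit sphere of $R^d$ with covariance $\xi(u^Tu')$. Then

$$\lim_{d\to\infty}\frac{E\max B_\xi}{\sqrt d}=\mathcal P(\xi):=\inf_\phi\frac12\Big\{\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dq\Big\}, \tag{3.3}$$

where $\phi$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$. A constant term in $\xi$ does not affect the expected maximum. By rotation invariance, a linear term is equivalent to the external field $h$ of [7, 14], with $h^2=\xi'(0)$. Fields of the following kind were studied by the replica method in [10].

**Lemma 3.1.** *Let $B$ be the centered Gaussian field on the unit sphere with covariance $\xi(u^Tu')$, where $\xi(q)=1-2^{H-1}(1-q)^H$. Then $E(B(u)-B(u'))^2=\|u-u'\|^{2H}$, and $d^{-1/2}E\max B\to e_H$.*

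*Proof.* The increment formula is immediate. If $H=1$, the field is linear and the limit is $1$. Let $H<1$. The Taylor coefficients of $\xi$ are nonnegative and summable. If $\xi_N$ is its Taylor polynomial of degree $N$, then $B$ is the sum of $B_{\xi_N}$ and an independent field. The increments of the latter have standard deviation at most

$$\min\{\|u-u'\|^H,\ 2(\xi(1)-\xi_N(1))^{1/2}\}.$$

By Dudley's bound [18], its expected maximum divided by $\sqrt d$ tends to zero as $N\to\infty$, uniformly in $d$. It remains to prove that $\mathcal P(\xi_N)\to e_H$.

Put $q_0=1/(2-H)$ and $c_*=\xi''(q_0)$. Direct calculation gives $\xi'(q_0)=c_*q_0$ and

$$q_0\sqrt{c_*}+\int_{q_0}^1\sqrt{\xi''}\,dq=\frac{\sqrt{c_*}}H=e_H. \tag{3.4}$$

The function $\xi''(\max\{q,q_0\})^{-1/2}$ is concave and nonincreasing. Add a positive constant to it, insert it in (3.3), and let the constant tend to zero. Since $\xi_N''\le\xi''$, we obtain $\mathcal P(\xi_N)\le e_H$.

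For the reverse bound, let $c_N=\inf_{0<q\le q_0}\xi_N'(q)/q$. The function $\xi'$ is convex, and its tangent at $q_0$ is $c_*q$. Also $\xi_N'/\xi'\to1$ uniformly on $[0,q_0]$. Thus $c_N\to c_*$. For positive nonincreasing $\phi$, integration by parts yields

$$\xi_N'(0)\phi(0)+\int_0^{q_0}\xi_N''\phi\,dq\ge c_N\int_0^{q_0}\phi\,dq.$$

The arithmetic-geometric mean inequality now gives $\mathcal P(\xi_N)\ge q_0\sqrt{c_N}+\int_{q_0}^1\sqrt{\xi_N''}\,dq$. By monotone convergence, the right side tends to (3.4). $\square$

**Lemma 3.2.** *Fix $K>1$ and $\eta>0$, and let $s\le2s_p$. Then w.h.p.*

$$\Big|\frac1\Lambda\min_{\|z\|=t\sigma_*}Y(z)+\beta t^H\Big|\le\eta\quad\text{for all }t\in[1/K,K].$$

*Proof.* By (2.5) with $y=d$ and by (3.1), w.h.p.

$$|Y(z)-Y(z')|\le C\Lambda(\|z-z'\|/\sigma_*)^{p/2}\quad\text{for }\|z\|,\|z'\|\le K\sigma_*.$$

It therefore suffices to treat finitely many values of $t$. We may also replace the unit sphere by a $\delta$-net $\mathcal N$ with $|\mathcal N|\le(3/\delta)^d$, where $\delta$ is small and fixed. By Dudley's bound, this replacement changes $E\max B$ by at most $C\delta^{H/2}\sqrt d$.

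Fix $\sigma=t\sigma_*$. For $i\in T$ and $u\in\mathcal N$, put

$$W_i(u)=\frac{M(\sigma)-w_i(\sigma u)}{\sqrt{kv(\sigma)}}.$$

Let $\widetilde W_i$ be independent centered Gaussian vectors with the same covariance as $W_i$. By (2.4), both families satisfy

$$E|W_i(u)|^j\le C\,j!\,\alpha^{j-2}/k\quad(j\ge2),\qquad\alpha=\frac C{\sqrt k}\Big(1+\frac{\sigma^p}{\sqrt{v(\sigma)}}\Big). \tag{3.5}$$

By (3.1), $\alpha\sqrt d=o(1)$.

Let $\lambda=\lambda_0\sqrt d$, with $\lambda_0$ large and fixed, and put $F(y)=\lambda^{-1}\log\sum_{u\in\mathcal N}e^{\lambda y(u)}$. Then

$$0\le F(y)-\max_uy(u)\le\sqrt d\,\log(3/\delta)/\lambda_0. \tag{3.6}$$

For vectors $y$ and $W$, let $\chi(r)=F(y+rW)$. Let $\langle\cdot\rangle_r$ denote the average over $\mathcal N$ with weights proportional to $e^{\lambda(y+rW)}$. For $0\le r\le1$, Jensen's inequality and Chebyshev's association inequality give

$$\langle|W|^j\rangle_r\le\langle|W|^je^{\lambda|W|}\rangle_0\,\langle e^{\lambda|W|}\rangle_0\le\langle|W|^je^{2\lambda|W|}\rangle_0.$$

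Now $\chi'(r)=\langle W\rangle_r$, and $\chi'''(r)/\lambda^2$ is the third central moment of $W$ under the same weights. Hence

$$|\chi'(r)|\le\langle|W|e^{2\lambda|W|}\rangle_0,\qquad|\chi'''(r)|\le8\lambda^2\langle|W|^3e^{2\lambda|W|}\rangle_0. \tag{3.7}$$

Replace the $W_i$ by the $\widetilde W_i$ one at a time, taking $y$ to be the sum of the other terms. The weights in $\langle\cdot\rangle_0$ are independent of the replaced term. So the Taylor terms of order at most two have equal expectations. Expanding the exponential in (3.7) and using (3.5), we bound each expected remainder by $C\lambda^2\alpha/k$. Therefore

$$\Big|EF\Big(\sum W_i\Big)-EF\Big(\sum\widetilde W_i\Big)\Big|\le C\lambda^2\alpha=o(\sqrt d).$$

The Efron–Stein inequality and the first bound in (3.7) give

$$\operatorname{Var}F\Big(\sum W_i\Big)\le k\max_uE\big[W_i(u)^2e^{4\lambda|W_i(u)|}\big]\le C.$$

Thus w.h.p. $F(\sum W_i)$ is within $d^{1/4}$ of its mean.

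By Proposition 2.3(ii), the mean squared increments of $\sum\widetilde W_i$ and of $\sqrt{a_p}B$ differ by $o(1)$, uniformly on $\mathcal N$. If the mean squared increments of two centered Gaussian vectors indexed by $\mathcal N$ differ by at most $\epsilon$, their expected maxima differ by at most $\sqrt{\epsilon\log|\mathcal N|}$ [6]. Here this error is $o(\sqrt d)$.

Choose first $\delta$, then $\lambda_0$, and then $\gamma_0$. By (3.6) and Lemma 3.1, $d^{-1/2}\max_{\mathcal N}\sum W_i$ is then w.h.p. as close to $\beta$ as we wish. Since $\sqrt{kd\,v(\sigma)}=(1+o(1))t^H\Lambda$, the lemma follows. $\square$

We can now prove the main result.

**Theorem 3.3.** *Let Assumption 2.1 hold, fix $p\in(0,1]$ and $\varepsilon\in(0,1)$, and define $s_p$ by (3.2). There are $\gamma_0,c>0$, depending only on $p,f,\varepsilon$, such that the following statements hold with probability tending to one as $d\to\infty$ with $d\le\gamma_0n$.*

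(i) *If $s\ge(1+\varepsilon)s_p$, then $x^*$ is the unique solution of (1.1).*

(ii) *If $s\le(1-\varepsilon)s_p$, then some $x$ with $Ax=b$ satisfies $\|x\|_p^p\le\|x^*\|_p^p-cn\sigma_*^2$.*

*Proof.* By (2.2), replacing an entry of $x^*$ by zero cannot decrease $\Delta(z)$. So we may take $s=\lceil(1+\varepsilon)s_p\rceil$ in (i) and $s=\lfloor(1-\varepsilon)s_p\rfloor$ in (ii). Then $k=(1-o(1))n$. By (2.6), w.h.p. and uniformly in $z$,

$$\Delta(z)=kM(\|z\|)+Y(z)+(1+o(1))s\mu_p\|z\|^p. \tag{3.8}$$

Fix $K>1$ and $\eta>0$. Proposition 2.2 and Lemma 3.2 show that w.h.p.

$$\Big|\frac1\Lambda\min_{\|z\|=t\sigma_*}\Delta(z)-\big(\kappa t^2-\beta t^H+(1\pm\varepsilon)\theta_p\mu_pt^p\big)\Big|\le2\eta\quad\text{for }t\in[1/K,K]. \tag{3.9}$$

With the minus sign, the expression in parentheses is negative at some $t>0$, by (3.2). This proves (ii).

For (i), suppose first that $p=1$, so that $s_1=\sqrt{nd}/\mu_1$. Convexity gives w.h.p.

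$$\sum_{i\in T}w_i(z)\ge-\Big\|\sum_{i\in T}\operatorname{sign}(X_i)g_i\Big\|\,\|z\|\ge-(1+o(1))\sqrt{nd}\,\|z\|.$$

Together with (2.6), this proves the assertion. Now let $p<1$, so that $p<H<2$. Write $\sigma=\|z\|=t\sigma_*$. We distinguish four ranges.

*Very small radii.* Let $0<\sigma\le n^{-4/(1-p)}$. By (2.2) and (2.7), $|\sum_{i\in T}w_i(z)|\le n^4\sigma\le\sigma^p$. The last term of (3.8) is larger, so $\Delta(z)>0$.

*Large radii.* Choose $R$ with $\Pr(|X|\le R)>3/4$. W.h.p. at least $3n/4$ indices $i\in T$ satisfy $|X_i|\le R$. For these, $w_i(z)\ge|g_i^Tz|^p-2R^p$. For the others, $w_i(z)\ge-|g_i^Tz|^p$. Applying (2.6) to both sets gives

$$\Delta(z)\ge n\big(\mu_p\sigma^p/3-2R^p\big).$$

This is positive when $\sigma$ exceeds a constant $\bar\sigma$.

*Intermediate radii away from $\sigma_*$.* Let $n^{-4/(1-p)}\le\sigma\le\bar\sigma$. Apply (2.5) at the radii $2^l\sigma_*$ with $y=d+|l|$. Only integers $|l|\le C\log n$ are needed, and the failure probabilities sum to at most $Ce^{-d}$. By (2.3) and (3.1),

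$$|Y(z)|\le C\Lambda t^H(1+|\log t|)+C(d+\log n)\sigma^p.$$

The last term is $o(s)\sigma^p$. Also $M(\sigma)\ge c\sigma^2$ on $(0,\bar\sigma]$. Hence (3.8) gives

$$\Delta(z)/\Lambda\ge c\,(t^2+t^p)-Ct^H(1+|\log t|).$$

Since $p<H<2$, this is positive outside $[1/K,K]$ for a sufficiently large constant $K$.

*Radii comparable to $\sigma_*$.* For this $K$, use (3.9) with the plus sign. The expression in parentheses is at least $\varepsilon\theta_p\mu_pK^{-p}$. Taking $\eta$ small gives $\Delta(z)>0$. $\square$

**Remark 3.4.** For $p=1$, formula (3.2) gives $s_1=\sqrt{\pi nd/2}$, in agreement with the end of the known $L_1$ transition curve. For $p=1/2$, the supremum is attained at $t=\beta/(3\kappa)$. Gaussian amplitudes have $\kappa=p\mu_p/2$, and then

$$s_{1/2}\approx0.183\,n^{1/4}\big(d\log(n/d)\big)^{3/4}.$$

## 4 A Gradient Based Method and Its Convergence

In this section $0<p<1$. Let $P$ be the orthogonal projector onto $\ker A$. Define $\psi(0)=0$ and

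$$\psi(t)=\operatorname{mid}\{-|t|^{p-1},\ t,\ |t|^{p-1}\},\qquad t\ne0,$$

where mid selects the median of three numbers. We apply $\psi$ to vectors componentwise.

**Algorithm 4.1.** Choose $L>0$. Let $x^0$ be the least norm solution of $Ax=b$. Set $R_0=L\sqrt d$ and $j:=0$.

Step 1. Compute $\sigma_j=R_j/\sqrt n$ and $y^j=P\psi(x^j/\sigma_j)$.

Step 2. Set $x^{j+1}=x^j-\dfrac{R_j}4\dfrac{y^j}{\|y^j\|}$ if $y^j\neq0$, and $x^{j+1}=x^j$ otherwise.

Step 3. Set $R_{j+1}=\frac45R_j$ and $j:=j+1$. Return to Step 1.

**Remark 4.2.** (i) The function $\psi$ is the derivative of a smoothing of $|t|^p/p$. A median also defines the search direction in [20], but Algorithm 4.1 is a different method. Decreasing smoothing parameters appear in [5], and normalized steps of geometrically decreasing length in [12].

(ii) The method does not use $s$. If $A$ has orthonormal rows, an iteration needs one product with $A$ and one with $A^T$.

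Put

$$r_p=\begin{cases}n\gamma^{3/4},&p<1/2,\\ n\gamma^{3/4}\sqrt{\log(1/\gamma)},&p=1/2,\\ n\gamma^{1-p/2},&p>1/2.\end{cases}$$

Then $\sqrt{nd\,v(\sigma_0)}/\sigma_0^p\le Cr_p$ and $d+\log n\le Cr_p$. We first show that the search direction points toward the signal.

**Lemma 4.3.** *There is a constant $C_0$ such that, if $s\ge C_0r_p$, the following holds w.h.p. For all $j\ge0$ and all $h\in\ker A$ with $R_j/2\le\|h\|\le R_j$, the vector $y=P\psi((x^*+h)/\sigma_j)$ is nonzero and satisfies $y^Th\ge0.9\|y\|\|h\|$.*

*Proof.* W.h.p. the singular values of $G/\sqrt n$ lie in $[0.99,1.01]$ [18]. Write $\sigma=\sigma_j$ and $h=\sigma G\zeta$, so that $1/3\le\|\zeta\|\le2$. Put

$$\Gamma(\zeta)=\sum_{i=1}^n\psi(x_i^*/\sigma+g_i^T\zeta)\,g_i.$$

We claim that w.h.p., for all $j$ and all such $\zeta$, there is $\ell>0$ with

$$\big\|\Gamma(\zeta)-\ell\,\zeta/\|\zeta\|\big\|\le0.01\,\ell. \tag{4.1}$$

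By rotation invariance, the mean of the $i$th term is $E[Z\psi(x_i^*/\sigma+\|\zeta\|Z)]\,\zeta/\|\zeta\|$. For $i\notin T$, the coefficient is at least a constant $c_0>0$. For $i\in T$, it is nonnegative, because

$$E\psi\big((X+t)/\sigma\big)=\int_0^\infty\psi(r/\sigma)\big(f(r-t)-f(r+t)\big)dr$$

has the sign of $t$.

To bound the deviations, apply Proposition 2.4 to the processes $\psi(x_i^*/\sigma+g_i^T\zeta)\,g_i^Tu$, with $\|\zeta\|\le2$ and $\|u\|\le1$. They vanish at $u=0$. The function $\psi$ is bounded by $1$ and is $1$-Lipschitz. For $i\notin T$ we may thus take $U=V=C$. That part of $\Gamma$ does not depend on $j$, and w.h.p. it is uniformly within $C(\sqrt{sd}+d)$ of its mean.

For $i\in T$, Proposition 2.3(i) and the fact that $\psi'\in L^2(R)$ give

$$E\psi(X/\sigma+a)^2\le C\frac{v(\sigma)}{\sigma^{2p}},\qquad E\big(\psi(X/\sigma+a)-\psi(X/\sigma+a')\big)^2\le C\sigma|a-a'|^2.$$

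Moreover, $\sigma\le v(\sigma)/\sigma^{2p}$ for $\sigma\le1$. Conditioning on $g_i$ as in (2.4), we may take $U^2=Cv(\sigma)/\sigma^{2p}$ and $V=C$. So, except with probability $e^{-d-j}$, this part of $\Gamma$ is uniformly within

$$C\Big(\sqrt{n(d+j)v(\sigma_j)}\big/\sigma_j^p+d+j\Big)\le C(r_p+j)$$

of its mean. The last inequality uses (2.3), $H>p$ and $\sigma_j=(4/5)^j\sigma_0$.

We use this bound as long as $\sigma_j\ge n^{-3-2/(1-p)}$, which implies $j\le C\log n$. For smaller $\sigma_j$, (2.7) gives $|\psi(X_i/\sigma_j+g_i^T\zeta)|\le n^{-2}$, so the entire sum over $T$ has norm at most $1$.

In both cases, $\Gamma(\zeta)$ is within $C(r_p+\sqrt{sd})$ of $\ell\zeta/\|\zeta\|$ for some $\ell\ge c_0s$. This proves (4.1) when $C_0$ is large.

Finally, $y=G(G^TG)^{-1}\Gamma(\zeta)$. Therefore

$$y^Th=\sigma\Gamma(\zeta)^T\zeta\ge0.99\,\ell\sigma\|\zeta\|,\qquad\|y\|\le\frac{1.01\,\ell}{0.99\sqrt n},\qquad\|h\|\le1.01\,\sigma\sqrt n\,\|\zeta\|.$$

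Since $(0.99/1.01)^2>0.9$, the lemma follows. $\square$

**Theorem 4.4.** *Let Assumption 2.1 hold, with $0<p<1$ and $EX^2<L^2$. There are $C_0,\gamma_0>0$, depending only on $p,f,L$, with the following property. If $s\ge C_0r_p$, then with probability tending to one as $d\to\infty$ with $d\le\gamma_0n$, Algorithm 4.1 satisfies*

$$\|x^j-x^*\|\le(4/5)^jL\sqrt d\qquad\text{for all }j\ge0.$$

*Proof.* Put $h^j=x^j-x^*\in\ker A$. We have $h^0=-Px^*$. The projector $P$ is uniformly distributed and independent of $x^*$, so w.h.p. $\|h^0\|^2\le(1+o(1))\gamma\|x^*\|^2$. By the law of large numbers, w.h.p. $\|h^0\|\le R_0$.

Suppose that $\|h^j\|\le R_j$. If $\|h^j\|\le R_j/2$, then $\|h^{j+1}\|\le3R_j/4$. Otherwise, Lemma 4.3 gives

$$\|h^{j+1}\|^2\le\|h^j\|^2-0.45R_j\|h^j\|+R_j^2/16\le0.6125R_j^2.$$

In both cases $\|h^{j+1}\|\le R_{j+1}$, and induction completes the proof. $\square$

For $p\le1/2$ we have $r_p=o(s_p)$. For these exponents and small $\gamma$, the method therefore converges to the global solution of (1.1) throughout the region of Theorem 3.3(i). It also recovers $x^*$ in a range where the global solution is a different vector.

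## 5 Applications to Compressive Sensing

We first compare $p=1/2$ with the other exponents, for both (1.1) and (1.2).

**Corollary 5.1.** *Let Assumption 2.1 hold, and fix $p\in(0,1]$ with $p\ne1/2$. Then $s_p/s_{1/2}\to\infty$ as $\gamma\to0$. If $d/n$ tends to a sufficiently small positive limit and $2s_{1/2}\le s\le s_p/2$, the following statements hold with probability tending to one.*

(i) *$L_{1/2}$ minimization recovers $x^*$, and the global minimizers of the $L_2$-$L_{1/2}$ problem tend to $x^*$ as $\rho\to0$.*

(ii) *Every global minimizer $\hat x$ of (1.1), or of (1.2) with any $\rho>0$, satisfies $\|\hat x-x^*\|^2\ge c'n$, where $c'>0$ does not depend on $n$ or $\rho$.*

*Proof.* We have $(2-p)/(3-2p)<3/4$ for $p<1/2$, and $1-p/2<3/4$ for $p>1/2$. This gives the limit of the ratio.

A global minimizer of (1.2), for any exponent, has penalty no larger than that of any solution of $Ax=b$. Its residual tends to zero with $\rho$. Statement (i) now follows from Theorem 3.3(i) and compactness. For (ii), Theorem 3.3(ii), inequality (2.2) and Hölder's inequality give

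$$cn\sigma_*^2\le\|x^*\|_p^p-\|\hat x\|_p^p\le n^{1-p/2}\|\hat x-x^*\|^p.\qquad\square$$

The same results apply to error correction [1]. Suppose that one observes $y=Gz^*+x^*$, with $n$ Gaussian equations in $d$ unknowns, of which only $s$ are uncorrupted. Minimizing $\|y-Gz\|_p^p$ leads to the function (2.1). The regime $d\ll n$ is the usual one for this problem. Under our assumption on the errors, least absolute deviations needs about $\sqrt{\pi nd/2}$ uncorrupted equations. The exponent $1/2$ needs only order $n^{1/4}(d\log(n/d))^{3/4}$.

Next we ask whether other first order methods can improve the power $3/4$. Let $A$ have independent $N(0,1/m)$ entries, let $m/n\to1-\gamma$, and let the entries of $x^*$ be independent copies of a variable $X_0$ with all moments finite. A *general first order method* performs a fixed number of products with $A$ and $A^T$, interleaved with componentwise Lipschitz maps of the data and of earlier iterates. By [3, 16], its limiting mean squared error per coordinate is at least $\inf_j\operatorname{mmse}(\tau_j)$, where

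$$\operatorname{mmse}(\tau)=E\big(X_0-E[X_0\mid X_0+\tau Z]\big)^2,\qquad\tau_0^2=\frac{EX_0^2}{1-\gamma},\qquad\tau_{j+1}^2=\frac{\operatorname{mmse}(\tau_j)}{1-\gamma}.$$

**Proposition 5.2.** *Let $0<\gamma<1$, and let $X_0$ be zero with probability $\pi_0$ and standard normal otherwise. There is an absolute constant $c>0$ such that, if $\pi_0\le c\gamma^{3/4}$, every general first order method has limiting mean squared error at least $\gamma(1-\gamma)/4$.*

*Proof.* Take $\tau^2=\gamma/4$, and let $\varphi_a$ be the $N(0,a)$ density. The variable $X_0+\tau Z$ has density $(1-\pi_0)\varphi_{1+\tau^2}+\pi_0\varphi_{\tau^2}$. For $\pi_0\le1/2$, its Fisher information $J$ satisfies

$$J\le2+4\pi_0^2\int\frac{(\varphi_{\tau^2}')^2}{\varphi_{1+\tau^2}}\le2+C\pi_0^2\tau^{-3}.$$

Thus $J\le4$ for small $c$. Brown's identity $\operatorname{mmse}(\tau)=\tau^2-\tau^4J$ (see [8]) gives $\operatorname{mmse}(\tau)\ge(1-\gamma)\tau^2$. Since $\tau_0\ge\tau$ and mmse is nondecreasing, $\tau_j\ge\tau$ for all $j$. $\square$

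For Gaussian amplitudes, the threshold of $L_{1/2}$ minimization is therefore within a logarithmic factor of a lower bound for this whole class of methods.

The restrictions in our results matter in three ways. First, the exponent is fixed before $\gamma\to0$, so the comparison says nothing about exponents that tend to zero with $\gamma$. Second, we make no claim about the best exponent when $m/n$ is small. Third, some assumption on the amplitudes is necessary. For the $\pm1$ signals used in [20] and $p<1$, one has $E|1+\sigma Z|^p<1$ for small $\sigma>0$. The law of large numbers applied to (2.1) then shows that (1.1) fails whenever $s/n$ is sufficiently small.
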